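# The cost of $k$-contraction: lower bounds for compound-free analysis and feedback design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard sufficient condition for $k$-contraction in dimension $n$ is a linear matrix inequality (LMI) of order $\binom nk$ on a compound of the Jacobian. For linear time-invariant systems it can be replaced, without loss, by inequalities of order $n$ that also allow feedback design. We prove three obstructions to doing the same for nonlinear systems. First, for $2\le k\le n-1$, the least number of variables in a convex, pointwise, Lyapunov-type test that is at least as strong as the compound LMI is exactly $\binom nk^2-\binom n{k-1}\binom n{k+1}-1$. Second, for a polytope of Jacobians and every sufficiently large fixed $k$, deciding exact feasibility of the compound LMI requires time $L^{\Omega(k)}$ in the input length $L$. This bound uses no complexity assumption. When $k$ is part of the input the problem is EXPTIME-hard, and it is PSPACE-hard even to separate feasible polytopes from those in which switching expands $k$-volumes. Third, for $k=2$ and one input, it is NP-hard to decide whether a constant gain makes a polytopic system satisfy the compound LMI. The same holds for the generalized Lyapunov conditions proposed in its place.

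## I. Introduction

A system is $k$-contractive when its flow shrinks $k$-dimensional volumes exponentially [2], [3]. For $k\ge2$ this is compatible with multiple equilibria, and for $k=2$ it forces the bounded solutions of a time-invariant system to converge [4]. The usual way to verify the property is Muldowney's condition on the $k$-th additive compound of the Jacobian.

Cecilia, Zoboli, Astolfi, Serres and Andrieu [1] identify two drawbacks of this condition. Its size grows like $\binom nk$, and it becomes non-convex when a feedback gain is unknown. They remove both drawbacks for linear time-invariant systems, using Lyapunov inequalities of order $n$ with indefinite solutions. Their nonlinear analysis conditions are not equivalent to the compound LMI, and their nonlinear design incurs a further loss.

Other conditions that avoid large matrices appear in [5], [6]. On compact sets, Matveev and Pogromsky [7] obtain a necessary and sufficient compound-free condition whose unknown is a state-dependent metric. Parker and Goluskin [8] give convergent sum-of-squares bounds that use compounds. These works leave open whether a small test can retain the strength of the compound LMI, and whether nonlinear design can be both lossless and tractable.

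This paper answers both questions negatively, the second under the assumption $\mathrm P\ne\mathrm{NP}$. Earlier lower bounds concern a different difficulty. Stability of a matrix polytope is NP-hard [9], and stable switched systems can need arbitrarily complicated Lyapunov functions [10]. In those results the hard systems are the ones that a common quadratic Lyapunov function fails to certify. Here the hard systems do satisfy the standard LMI. Similarly, bounded-gain and output-feedback stabilization are NP-hard [11]–[13], whereas we allow unconstrained state feedback, for which the case $k=1$ is convex.

Three ideas are borrowed. Unconditional polynomial lower bounds from games with $k$ pebbles are due to Adachi, Iwata and Kasai [14]. The counting of sign patterns follows [15]. Constraining a gain through simultaneous stability requirements is in the spirit of [11], [13].

Section II recalls the conditions under study. Sections III–V state the results, Sections VI–VIII prove them, and Section IX concludes.

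*Contribution:*

- We find the exact number of variables that a convex pointwise Lyapunov-type test needs to match the compound LMI. Weaker bounds hold for systems with fixed margins, for tests with a weaker conclusion, and for non-convex polynomial tests.
- We show that the compound LMI on a polytope simulates a game with $k$ tokens. This yields unconditional lower bounds on running time.
- We prove that constant-gain $2$-contractive design on a polytope is NP-hard, both for the compound LMI and for the conditions of [1].

*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\operatorname{He}(M):=M+M^\top$. The Jacobian of $f$ is $Df$, and $\mathbb B$ is the closed unit ball. We put $N:=\binom nk$ and identify $\mathbb R^N$ with $\Lambda^k\mathbb R^n$, with orthonormal basis $e_J$ indexed by the $k$-subsets $J$ of $\{1,\dots,n\}$. The orthogonal projector onto a subspace $E$, or onto the coordinates in a set $E$, is $\Pi_E$.

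## II. Preliminaries on $k$-contraction

### A. Infinitesimal $k$-contraction

The multiplicative compound $A^{(k)}$ maps $u_1\wedge\dots\wedge u_k$ to $Au_1\wedge\dots\wedge Au_k$. The additive compound $A^{[k]}$ is defined by $(e^{tA})^{(k)}=e^{tA^{[k]}}$. It is linear in $A$, commutes with transposition, and satisfies $|A^{[k]}|\le k|A|$. Its eigenvalues are the sums of $k$ eigenvalues of $A$ with distinct indices.

Consider a smooth system $\dot x=f(x)$ on $\mathbb R^n$, with flow $\psi^t$.

**Definition 1.** The system is *infinitesimally $k$-contractive* on a forward invariant set $\mathcal S$ if there are $a,b>0$ such that $|D\psi^t(x)^{(k)}|\le be^{-at}$ for all $x\in\mathcal S$ and $t\ge0$.

This implies exponential decay of the volume of $k$-surfaces in $\mathcal S$ [1]. For $\dot x=Ax$, it means that $A^{[k]}$ is Hurwitz.

### B. Two sufficient conditions

The *compound LMI* [2], [3] asks for a symmetric $Q\in\mathbb R^{N\times N}$ such that
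$$
Q\succ0,\qquad \operatorname{He}(QA^{[k]})\prec0. \tag{1}
$$
The *generalized Lyapunov conditions* of [1] ask for symmetric $P_0,P_1\in\mathbb R^{n\times n}$ and $\mu_0,\mu_1\in\mathbb R$ such that
$$
\operatorname{He}(P_0A)\prec2\mu_0P_0,\qquad \operatorname{He}(P_1A)\prec2\mu_1P_1,\qquad (k-1)\mu_0+\mu_1<0. \tag{2}
$$
Here $P_0\succ0$, and $P_1$ is nonsingular with exactly $k-1$ negative eigenvalues.

Let $\mathcal S$ be compact and forward invariant. If either condition holds for all $A=Df(x)$, $x\in\mathcal S$, with common unknowns, then the system is infinitesimally $k$-contractive on $\mathcal S$. In computations one encloses the Jacobians in a polytope $\operatorname{conv}\{A_1,\dots,A_m\}$ and imposes the condition at the vertices.

Solvability of both conditions is invariant under linear changes of coordinates. For $P\succ0$, the matrix $Q=P^{(k)}$ solves (1) exactly when the $k$ largest eigenvalues of $\operatorname{He}(P^{1/2}AP^{-1/2})$ have a negative sum.

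## III. Number of variables in a test

### A. Pointwise tests

We first describe the class of conditions to which the bounds apply.

**Definition 2.** A *test with $r$ variables* is a set $\mathcal T\subset\mathbb R^r\times\mathbb R^n\times\mathbb R^n\times\mathbb R^{n\times n}$. A vector $p\in\mathbb R^r$ *certifies* $f$ on $\mathcal S$ if $(p,x,f(x),Df(x))\in\mathcal T$ for all $x\in\mathcal S$. The test is

- *valid for order $k'$* if certification on a compact forward invariant set implies infinitesimal $k'$-contraction on that set;
- *of Lyapunov type* if $\{A:(p,x,0,A)\in\mathcal T\}$ is convex for all $p,x$;
- *convex* if $\mathcal P(x,A):=\{p:(p,x,0,A)\in\mathcal T\}$ is convex for all $x,A$;
- *of format $(s,d)$*, where $s,d\ge1$, if each $\mathcal P(x,A)$ is a Boolean combination of at most $s$ polynomial inequalities of degree at most $d$.

Conditions (1) and (2) are of Lyapunov type, as are conditions based on logarithmic norms. Condition (1) is convex, and (2) has a format with $s,d=O(n)$. Dependence on $x$ and $f(x)$ allows state-dependent metrics from a finite-dimensional family. The number $r$ counts only the unknowns shared between different points $x$. A convex test may have arbitrarily many constraints and pointwise multipliers.

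Let $\mathcal F$ be the class of smooth vector fields that leave $\mathbb B$ forward invariant and satisfy (1) on $\mathbb B$. A test *covers* a class if each member has a certificate on $\mathbb B$.

### B. The exact count

**Theorem 1.** *Let $2\le k\le n-1$. Among convex tests of Lyapunov type that are valid for order $k$ and cover $\mathcal F$, the least number of variables is $D-1$, where*
$$
D:=\binom nk^2-\binom n{k-1}\binom n{k+1}=\frac{n+1}{(k+1)(n-k+1)}\,N^2 .
$$

Since $D\ge N^2/(k+1)$, the $N(N+1)/2$ variables of the compound LMI can be reduced only by a factor of order $k$. The optimal test achieves this by discarding the part of $Q$ that vanishes on decomposable vectors. Some values are listed below.

| $(n,k)$ | variables in (2) | minimum in Theorem 1 | variables in (1) |
|---|---|---|---|
| $(10,2)$ | 112 | 824 | 1,035 |
| $(10,3)$ | 112 | 4,949 | 7,260 |
| $(20,2)$ | 422 | 13,299 | 18,145 |
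| $(20,3)$ | 422 | 379,049 | 650,370 |

### C. Relaxing the requirements

One might try to escape Theorem 1 by ignoring marginal systems, by accepting a weaker conclusion, or by giving up convexity. Let $\mathcal F_0\subset\mathcal F$ consist of the fields for which, on $\mathbb R^n$ and for some symmetric $Q$,
$$
|Df|\le3,\qquad |Q-I|\le\tfrac18,\qquad \operatorname{He}(Q\,Df^{[k]})\preceq-\tfrac1{10}I .
$$
These constants do not depend on $n$ or $k$.

**Theorem 2.** *Let $2\le k\le n-1$, and consider a test of Lyapunov type with $r$ variables.*

1. *If it is convex, valid for order $k$, and covers $\mathcal F_0$, then $r\ge\lfloor N/2\rfloor$.*
2. *If it is convex, valid for some order $k'$ with $k\le k'\le n/2$, and covers $\mathcal F$, then*
$$r\ge\binom{\lfloor n/k'\rfloor+2k-1}{2k}-1 .$$
3. *If convexity is replaced by format $(s,d)$, these two bounds and the lower bound of Theorem 1 hold after division by $2\log_2(24sd)$.*

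Both theorems are proved in Section VI.

## IV. Running time of polytopic analysis

We now allow arbitrary algorithms. The input is a list of rational matrices $A_1,\dots,A_m$, of total length $L$. The list is called *feasible* if one $Q$ solves (1) for all $A_i$. Time is measured on deterministic multitape Turing machines.

**Theorem 3.**

1. *There are absolute constants $c>0$ and $k_0$ such that, for every fixed $k\ge k_0$, no algorithm decides feasibility in time $O(L^{ck})$. This holds even for integer matrices with entries bounded in modulus by $5k$.*
2. *When $k$ is part of the input, it is EXPTIME-complete to distinguish infeasible lists from lists for which some $Q$ satisfies $I\preceq Q\preceq2I$ and $\operatorname{He}(QA_i^{[k]})\preceq-I$ for all $i$.*

In particular, no test equivalent to the compound LMI runs in time polynomial in $L$ and $k$. This is unconditional.

**Remark 1.** Part 1 concerns exact feasibility, and its feasible instances may have extremely small margins. Part 2 also applies to numerical methods whose cost is polynomial in the number of digits requested. Its matrices have entries with polynomially many bits.

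A test could also be strictly stronger than the LMI. The next result covers this possibility.

**Theorem 4.** *When $k$ is part of the input, it is PSPACE-hard to distinguish the following two cases:*

- *the list is feasible with a diagonal $Q$ such that $I\preceq Q\preceq4I$;*
- *some periodic switching among the systems $\dot x=A_ix$ expands a $k$-volume exponentially.*

Consider any test that is sound for time-varying systems with Jacobians in the polytope and accepts every feasible list. It cannot run in polynomial time unless $\mathrm P=\mathrm{PSPACE}$. It cannot have short, efficiently checkable certificates unless $\mathrm{NP}=\mathrm{PSPACE}$. Theorems 3 and 4 are proved in Section VII.

## V. $2$-contractive feedback design

Consider $\dot x=f(x)+Bu$, with $Df(x)\in\operatorname{conv}\{A_1,\dots,A_m\}$ and $u=-Kx$. For $k=1$, the existence of a gain that makes the closed loop satisfy (1) is an LMI problem [16]. For $m=1$, the design problem is solved for every $k$ in [1].

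**Theorem 5.** *Let $k=2$. Given rational $A_1,\dots,A_m$ and a single input vector $B$, it is NP-hard to distinguish the following two cases:*

- *for some $K$, the matrices $A_i-BK$ have a common solution of (1) and a common solution of (2);*
- *for every $K$, at least one system $\dot x=(A_i-BK)x$ is not $2$-contractive.*

The proof is in Section VIII.

**Remark 2.** The linear design in [1] merges several inequalities into one gain through a colinearity relation. The nonlinear design replaces that relation by a penalty in the rate condition. Unless $\mathrm P=\mathrm{NP}$, some loss of this kind is necessary: no polynomial-time procedure finds a robustly $2$-contractive gain whenever one satisfying (2) exists.

## VI. Proofs of the results on variables

### A. Preliminary results

**Lemma 1.** *Let $H$ be symmetric and $|HM|\le\beta$, with $\beta\ge1$. Suppose that every eigenvalue of $\operatorname{He}(M)$ is $0$ or at most $-1$, and that $v^\top HMv\le-|v|^2/2$ on $\ker\operatorname{He}(M)$. Then*
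$$\operatorname{He}\big((I+\varepsilon H)M\big)\preceq-\tfrac\varepsilon2I\qquad\text{for } 0<\varepsilon\le1/(20\beta^2).$$

*Proof.* Write $v=y+z$, with $y$ in the kernel and $z$ orthogonal to it. Then
$$
v^\top HMv\le-\tfrac12|y|^2+2\beta|y||z|+\beta|z|^2\le-\tfrac14|y|^2+5\beta^2|z|^2 .
$$
Since $v^\top Mv\le-|z|^2/2$, we obtain $v^\top(I+\varepsilon H)Mv\le-\varepsilon|v|^2/4$. ∎

For each $h$, fix distinct points $x_1,\dots,x_h$ on the first coordinate axis, in the interior of $\mathbb B$.

**Lemma 2.** *Let $k\ge2$ and $0<\eta\le1$. Suppose that $|A_i|\le2$, $|Q-I|\le1/8$ and $\operatorname{He}(QA_i^{[k]})\preceq-\eta I$ for $i=1,\dots,h$. Then there is $f\in\mathcal F$ with $f(x_i)=0$ and $Df(x_i)=A_i$, such that $|Df|\le3$ and $\operatorname{He}(Q\,Df^{[k]})\preceq-\frac45\eta I$ on $\mathbb R^n$.*

*Proof.* Let $A_0=\operatorname{diag}(0,-1,\dots,-1)$. The matrix $A_0^{[k]}+kI$ is an orthogonal projector, so
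$$\operatorname{He}(QA_0^{[k]})\preceq2\big(\tfrac98-\tfrac78k\big)I\preceq-\eta I.$$
Define
$$
f(x)=A_0x+\sum_i\chi(|x-x_i|)(A_i-A_0)(x-x_i).
$$
Here $\chi$ is smooth, takes values in $[0,1]$, and equals $1$ near $0$. Its support is so small that the summands have disjoint supports in the interior of $\mathbb B$.

Taking $\chi$ to be a slowly varying function of $\log t$, we can ensure $|t\chi'(t)|\le\theta$ for any prescribed $\theta>0$. Every $Df(x)$ is then within $3\theta$ of a segment $[A_0,A_i]$. This gives both bounds for small $\theta$. Near $\partial\mathbb B$ we have $x^\top f(x)\le0$, so $\mathbb B$ is forward invariant. ∎

**Lemma 3.** *Let $A_i^\pm$, $i=1,\dots,h$, be such that no $(A_i^++A_i^-)^{[k']}$ is Hurwitz. For $\sigma\in\{\pm1\}^h$, let $f_\sigma$ satisfy $f_\sigma(x_i)=0$ and $Df_\sigma(x_i)=A_i^{\sigma_i}$. Suppose that a test of Lyapunov type, valid for order $k'$, certifies every $f_\sigma$ on $\mathbb B$. Then $r\ge h$ if the test is convex, and $r\ge h/(2\log_2(24sd))$ if it has format $(s,d)$.*

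*Proof.* The sets $\mathcal P_i^+=\mathcal P(x_i,A_i^+)$ and $\mathcal P_i^-=\mathcal P(x_i,A_i^-)$ are disjoint. Indeed, a common point would certify the field $\frac12(A_i^++A_i^-)(x-x_i)$ on $\{x_i\}$, contradicting validity. Let $p_\sigma$ certify $f_\sigma$, so that $p_\sigma\in\mathcal P_i^{\sigma_i}$ for all $i$.

Suppose the test is convex. The polytopes $\operatorname{conv}\{p_\sigma:\sigma_i=1\}$ and $\operatorname{conv}\{p_\sigma:\sigma_i=-1\}$ are then disjoint. Hence there is an affine $g_i$ with $\sigma_ig_i(p_\sigma)>0$ for all $\sigma$. If $r<h$, some nontrivial combination $\sum c_ig_i$ is constant. Choose $\sigma$ with $\sigma_ic_i\ge0$ for all $i$. The combination is positive at $p_\sigma$ and negative at $p_{-\sigma}$, a contradiction.

Suppose the test has format $(s,d)$ and $r<h$. The polynomials defining the sets $\mathcal P_i^+$, at most $hs$ in number, take different sign patterns at the $2^h$ points $p_\sigma$. By Warren's bound in the form of [15], $M\ge r$ polynomials of degree at most $d$ on $\mathbb R^r$ have at most $(8edM/r)^r$ sign patterns. With $t=h/r$, this gives
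$$2^t\le8esd\,t\le24sd\,2^{t/2}.$$
Thus $t\le2\log_2(24sd)$. ∎

### B. Proof of Theorem 1

Let $\mathcal D\subset\mathbb R^N$ be the compact connected manifold of unit decomposable vectors. Let $\mathcal Z$ be the space of symmetric matrices whose quadratic forms vanish on $\mathcal D$. Its codimension is the dimension of the degree-two part of the coordinate ring of the Grassmannian. This is the number of semistandard tableaux with two columns of length $k$ and entries at most $n$, which equals $D$ [17].

*Lower bound.* For orthonormal $u_1,\dots,u_k,w$, set $E=\operatorname{span}(u_1,\dots,u_k)$ and
$$
\xi=u_1\wedge\dots\wedge u_k,\qquad \zeta=u_1\wedge\dots\wedge u_{k-1}\wedge w,
$$
$$
A^\pm=-(I-\Pi_E)\pm(wu_k^\top-u_kw^\top). \tag{3}
$$
Then $|A^\pm|\le2$ and $(A^\pm)^{[k]}\xi=\pm\zeta$. The kernel of $\operatorname{He}((A^\pm)^{[k]})$ is $\mathbb R\xi$, and its other eigenvalues are at most $-2$. Moreover, $(A^++A^-)^{[k]}$ is singular.

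The functional $H\mapsto2\xi^\top H\zeta$ is the derivative of $\xi^\top H\xi$ along $\mathcal D$ in the direction $\zeta$. These directions span every tangent space of $\mathcal D$. The common kernel of all such functionals is therefore $\mathbb RI\oplus\mathcal Z$, and we can select $h=D-1$ linearly independent ones. Denote their data by $\xi_i,\zeta_i,A_i^\pm$.

Given $\sigma$, choose a symmetric $H$ with $\xi_i^\top H\zeta_i=-\sigma_i$ for all $i$. By Lemma 1, $Q=I+\varepsilon H$ solves (1) for all $A_i^{\sigma_i}$ when $\varepsilon$ is small. Lemma 2 supplies $f_\sigma\in\mathcal F$, and Lemma 3 gives $r\ge D-1$.

*Upper bound.* Basis vectors are decomposable, so $\mathcal Z$ lies in the hyperplane $\{H:H_{11}=0\}$. Let $\mathcal H$ be a complement of $\mathcal Z$ in this hyperplane. Then $\dim\mathcal H=D-1$. Accept $H\in\mathcal H$ at the Jacobian $A$ if
$$
\xi^\top(I+H)\xi>0\quad\text{and}\quad\xi^\top(I+H)A^{[k]}\xi<0\qquad\text{for all }\xi\in\mathcal D. \tag{4}
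$$
This test is convex and of Lyapunov type.

On a compact forward invariant set, both inequalities are uniformly strict. The variational flow preserves decomposability, so every decomposable vector decays at a uniform exponential rate. Applying this to the basis vectors proves validity.

Finally, let $Q$ solve (1) and write $Q/Q_{11}=I+H+Z$, with $H\in\mathcal H$ and $Z\in\mathcal Z$. The form of $Z$ vanishes along $e^{tA^{[k]}}\xi$, so $\xi^\top ZA^{[k]}\xi=0$. Thus $H$ satisfies (4), and the test covers $\mathcal F$. ∎

### C. Proof of Theorem 2

*Part 1.* The $k$-subsets of $\{1,\dots,n\}$ can be listed so that consecutive ones differ by one exchange [18]. This gives $h=\lfloor N/2\rfloor$ disjoint pairs of adjacent subsets. Each pair defines matrices (3) for which $\xi_i,\zeta_i$ are, up to sign, the two corresponding basis vectors. Set
$$
H=-\sum_i\sigma_i(\xi_i\zeta_i^\top+\zeta_i\xi_i^\top),\qquad Q=I+H/8,
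$$
so that $|H|=1$.

Fix $i$, and let $J_i$ be the index set of $\xi_i$. Write $M=(A_i^{\sigma_i})^{[k]}=-T+\sigma_i\Omega$. Here $T$ is diagonal with entries $t_J=|J\setminus J_i|$, while $\Omega$ is skew-symmetric with $|\Omega|\le1$ and $\Omega\xi_i=\zeta_i$. For $v=\alpha\xi_i+z$ with $z\perp\xi_i$, put $\tau=v^\top Tv\ge|z|^2$.

A pair $(J,J')$ contributes $\pm v_Jv_{J'}(t_J+t_{J'})$ to $v^\top HTv$. For the $i$-th pair this is at most $|\alpha||z|$ in modulus. For any other pair, $t_J$ and $t_{J'}$ are positive integers that differ by at most one. Its contribution is therefore at most $\frac32(t_Jv_J^2+t_{J'}v_{J'}^2)$ in modulus. Also,
$$\sigma_iv^\top H\Omega v\le-\alpha^2+2|\alpha||z|+|z|^2 .$$
Adding these estimates gives
$$
v^\top HMv\le-\alpha^2+3|\alpha||z|+\tfrac52\tau\le-\tfrac12\alpha^2+7\tau .
$$
Hence $v^\top QMv\le-\tau/8-\alpha^2/16\le-|v|^2/16$. Lemma 2 with $\eta=1/8$ gives $f_\sigma\in\mathcal F_0$, and Lemma 3 applies.

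*Part 2.* Let $q=\lfloor n/k'\rfloor\ge2$ and write $\mathbb R^n=(\mathbb R^q\otimes\mathbb R^{k'})\oplus\mathbb R^{n-qk'}$. For orthonormal $u,w\in\mathbb R^q$, define
$$
A^\pm=\Big(\big[uu^\top-I\pm(wu^\top-uw^\top)\big]\otimes I_{k'}\Big)\oplus(-I).
$$
These matrices have norm at most $2$ and symmetric part $-(I-\Pi_E)$, where $E=u\otimes\mathbb R^{k'}$. Thus $(A^++A^-)^{[k']}$ is singular, and $\ker\operatorname{He}((A^\pm)^{[k]})=\Lambda^kE$.

Any form $\varphi$ of degree $2k$ on $\mathbb R^q$ can be written as $\varphi(u)=\langle u^{\otimes k},\widehat Hu^{\otimes k}\rangle$ with $\widehat H$ symmetric. Embed $\Lambda^k(\mathbb R^q\otimes\mathbb R^{k'})$ isometrically in $(\mathbb R^q)^{\otimes k}\otimes(\mathbb R^{k'})^{\otimes k}$ as the antisymmetric tensors. Let $H$ be the compression of $\widehat H\otimes I$ to this subspace, extended by zero to $\Lambda^k\mathbb R^n$. Every $v\in\Lambda^kE$ has the form $u^{\otimes k}\otimes v'$, so
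$$
v^\top H(A^\pm)^{[k]}v=\pm\tfrac12\big(D\varphi(u)w\big)|v|^2 .
$$
The functionals $\varphi\mapsto D\varphi(u)w$ vanish simultaneously only on multiples of $|u|^{2k}$. Select $h=\binom{q+2k-1}{2k}-1$ independent ones, and choose $\varphi$ on which they take the values $-\sigma_i$. Lemmas 1–3 now apply as before.

*Part 3.* Apply the second conclusion of Lemma 3 to the same three families. ∎

## VII. Proofs of the results on running time

### A. Token games as matrix inequalities

A *token game* has $n$ sites. A *configuration* is any set $C$ of $k$ occupied sites. A *rule* consists of pairwise disjoint sets $\{a\},T,G,F$ of sites, with $|T|\in\{1,2\}$. It is *enabled* at $C$ if
$$
\{a\}\cup G\subset C,\qquad (T\cup F)\cap C=\emptyset .
$$
In each move a player selects an enabled rule. A target $b\in T$ is then drawn uniformly, and $C$ becomes $C_b=(C\setminus\{a\})\cup\{b\}$. Play stops when no rule is enabled.

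For each rule, let $U=T\cup\{a\}$. For each $\sigma\in\{\pm1\}^T$, define
$$
S=\sum_{b\in T}\big(2\sigma_be_be_a^\top-e_ae_a^\top-e_be_b^\top\big),
$$
$$
A=S+\tfrac12\Pi_U+\Pi_G-\Pi_F-\frac{2|G|+1}{2k}I . \tag{5}
$$
If $|G|\le1$ and $k\ge2$, then $|A|\le6$, and $2kA$ has integer entries bounded in modulus by $5k$.

**Lemma 4.** *Let $k\ge2$, and consider all the matrices (5) of a game whose rules have $|G|\le1$.*

1. *Suppose that, from every configuration and for every strategy, the expected number of moves is at most $R$, where $R\ge1$. Then some diagonal $Q$ with $I\preceq Q\preceq2I$ satisfies $\operatorname{He}(QA^{[k]})\preceq-I/(1440k^2R^2)$ for all these matrices.*
2. *Suppose that $Q\succ0$ and $\gamma>0$ satisfy $\operatorname{He}(QA^{[k]})\preceq-2\gamma Q$ for all these matrices. Then, for every strategy, the probability of making at least $t$ moves is $O((1-\gamma/2)^t)$.*

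*Proof.* Fix a matrix (5). Consider the subspaces $e_J\wedge\Lambda^j\mathbb R^U$, where $J\cap U=\emptyset$ and $|J|=k-j$. They are spanned by basis vectors, are mutually orthogonal, and span $\mathbb R^N$. On each of them $A^{[k]}$ acts as
$$
S^{[j]}+\Big(\frac{j-1}2-|G\setminus J|-|F\cap J|\Big)I ,
$$
where $S$ is restricted to $\mathbb R^U$ and $S^{[0]}=0$.

We have $v^\top Sv=-\sum_b(v_b-\sigma_bv_a)^2$. The symmetric part of $S$ thus has eigenvalues $0,-2$ if $|T|=1$, and $0,-1,-3$ if $|T|=2$. Checking $j=0,1,2,3$ shows that every eigenvalue of $\operatorname{He}(A^{[k]})$ is $0$ or at most $-1$.

The eigenvalue $0$ occurs exactly when $j=1$, $G\subset J$ and $F\cap J=\emptyset$. This says that the rule is enabled at $C=J\cup\{a\}$. The corresponding null vector is
$$v_C=e_J\wedge\Big(e_a+\sum_b\sigma_be_b\Big).$$
Since $A^{[k]}v_C=e_J\wedge\sum_b(\sigma_be_b-e_a)$, every diagonal $H=\operatorname{diag}(h_C)$ satisfies
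$$
v_C^\top HA^{[k]}v_C=\sum_{b\in T}(h_{C_b}-h_C). \tag{6}
$$
There are no cross terms between different $v_C$, because they lie in different blocks.

For part 1, let $h_C\in[0,R]$ be the supremum of the expected number of moves from $C$. For every enabled rule,
$$h_C\ge1+|T|^{-1}\sum_bh_{C_b}.$$
Hence (6) is at most $-|T|\le-|v_C|^2/2$. Apply Lemma 1 with $\beta=6kR$ and $\varepsilon=1/(20\beta^2)$.

For part 2, note that the family (5) is invariant under conjugation by diagonal sign matrices $\Sigma$. We may therefore replace $Q$ by the average of $\Sigma^{(k)}Q\Sigma^{(k)}$, which is its diagonal part $\operatorname{diag}(q_C)$. By (6),
$$
|T|^{-1}\sum_{b\in T}q_{C_b}\le(1-\gamma/2)\,q_C
$$
for every enabled rule. Iterating bounds the probability by $(\max_Cq_C/\min_Cq_C)(1-\gamma/2)^t$. ∎

### B. Machines as token games

We use machines with a fixed finite control, a fixed alphabet $\Gamma$, and one tape of $s$ cells that initially contains the input. Each non-halting state has two transitions per symbol, possibly equal. A player selects the transition in *choice* states, and a fair coin selects it in *coin* states. Let $\omega$ be the largest acceptance probability from the initial configuration.

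We impose two standard normalizations. First, the head sweeps back and forth over the whole tape, and the position of the simulated head is marked on a separate track. The *phase* records the position and direction of the real head, and the machine knows when it is at an end. Second, each left-to-right sweep increments a binary counter on another track, and overflow causes rejection.

Every computation, from any configuration, then halts within $2^{O(s)}$ steps. A machine using space $s_0$ and time $2^{O(s_0)}$, with $s_0$ at least the input length, can be put in this form with $s=O(s_0)$.

Let $2\le k\le s+1$. Divide the tape into $k-1$ nonempty blocks of at most $\lceil s/(k-1)\rceil$ cells, and put $W=|\Gamma|^{\lceil s/(k-1)\rceil}$. The sites form $k$ groups. For $j<k$, *register* $j$ has one site $(j,w)$ for each possible content $w$ of block $j$. The last group consists of the *control sites* named in the following rules.

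1. For each state $z$ and phase $i$ there is a site $\langle z,i\rangle$. If $z$ is non-halting, its token can move to $\langle z,i,0\rangle$ or $\langle z,i,1\rangle$. A choice state has two rules with one target each. A coin state has one rule with both targets.
2. Let block $j$ contain the scanned cell. For each $w$, a rule with $G=\{(j,w)\}$ moves the token from $\langle z,i,\beta\rangle$ to $[j,w',\langle z',i+1\rangle]$. Here $w'$ and $z'$ result from transition $\beta$, and $i+1$ is the next phase.
3. A site $[j,w',c]$ means "set register $j$ to $w'$ and continue at $c$". For each $w\ne w'$, a rule with $G=\{[j,w',c]\}$ moves a token from $(j,w)$ to $(j,w')$. A rule with $G=\{(j,w')\}$ moves the control token from $[j,w',c]$ to $c$.
4. From an accepting site, the control token moves to a chain of sites of the kind in item 3. This chain restores the initial content of every register and ends at the initial control site. No rule leaves a rejecting site.

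In every rule, $F$ is the set of all control sites that the rule does not otherwise mention. There are $O(sW)$ sites and $O(sW^2)$ rules. The list (5) therefore has length $O(s^3W^4\log k)$, and it can be written down in time polynomial in $sW$. Let $C_0$ encode the initial configuration of the machine.

**Lemma 5.** *There is $\tau=2^{O(s)}$ such that this game has the following properties.*

1. *If $\omega<1$, the hypothesis of Lemma 4(1) holds with $R=2\tau/(1-\omega)$.*
2. *The hypothesis of Lemma 4(2) implies $\gamma\le2(1-\omega)$.*

*In particular, the list (5) is feasible if and only if $\omega<1$.*

*Proof.* Moves preserve the number of tokens in each group. No rule is enabled unless there is exactly one control token. If some register is empty, play stops within $O(s)$ moves, since every full sweep and every full restart needs a token in that register.

In the remaining case each group has exactly one token. After at most a partial restart, the game simulates the machine with at most four moves per step. Thus there is $\tau=2^{O(s)}$ such that, within $\tau$ moves, any play either stops or completes a full restart and reaches $C_0$. From $C_0$, another restart has probability at most $\omega$. The expected duration is at most $\tau+\tau/(1-\omega)$, which proves part 1.

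Repeating an optimal strategy from $C_0$ gives at least $t$ moves with probability at least $\omega^t$. Lemma 4(2) then yields $\omega\le1-\gamma/2$, which is part 2. Finally, any solution of the finitely many strict inequalities (1) admits some $\gamma>0$. ∎

### C. Proof of Theorem 3

*Part 1.* Write $\nu$ for the length of a word. By the time hierarchy theorem [19], some language is decidable in time $2^{O(\nu)}$ but not in time $O(2^\nu)$. By [20], it is recognized by an alternating machine in space $O(\nu)$, which we may take to halt within $2^{O(\nu)}$ steps.

Treat existential states as choice states and universal states as coin states. After normalization we have one fixed machine, with $s=O(\nu)$, for which a word belongs to the language exactly when $\omega=1$. By Lemma 5, this happens exactly when the integer list formed by the matrices $2kA$ is infeasible.

There are absolute constants $c_1,c_2$ with the following property. For fixed $k$ and large $\nu$, this list has length at most $2^{c_1\nu/k}$ and is constructed in time at most $2^{c_2\nu/k}$. Take $c=1/(2c_1)$ and $k_0\ge\max\{2,2c_2\}$. An algorithm with running time $O(L^{ck})$ would decide the language in time $O(2^{\nu/2})$, a contradiction.

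*Part 2.* In the feasible case, the solution set of (1) contains a ball of radius $2^{-\operatorname{poly}(L)}$ centred in $\{I\preceq Q\preceq2I\}$. The ellipsoid method [21], applied to the explicit LMI, therefore separates the two cases in exponential time.

For hardness we use a theorem of Fortnow and Lund [22]. Every language in EXPTIME has a bounded-error, public-coin interactive proof whose verifier uses polynomial space and exponential time. Such a verifier is a machine of the above kind, with the prover as the player.

Let $s_0$ be a polynomial bound on the input length, the space, and the logarithm of the time. Repeat the protocol sequentially $s_0^2$ times and take the majority. We obtain $s=\Theta(s_0)$, with $\omega\ge1-2^{-\Omega(s^2)}$ on members of the language and $\omega\le1/2$ on other words. Choose $k=s+1$, so that the game has polynomial size.

If $\omega\le1/2$, Lemmas 4 and 5 give $I\preceq Q\preceq2I$ with $\operatorname{He}(QA^{[k]})\preceq-\eta I$. Here $\eta=2^{-c_3s}$ for a fixed integer $c_3$. Replace each $A$ by the integer matrix
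$$
\widetilde A=(8k/\eta)A+I .
$$
Then $\operatorname{He}(Q\widetilde A^{[k]})\preceq-8kI+2kQ\preceq-I$.

Conversely, feasibility of the new list gives the hypothesis of Lemma 4(2) with $\gamma=\eta/8$. Hence $1-\omega\ge\eta/16$. This is impossible for sufficiently long members of the language. ∎

### D. Proof of Theorem 4

Take a deterministic machine for a PSPACE-complete language, and construct the game with $k=s+1$. In item 1 keep only transition $0$. Let the restart chain end at a new control site, and call the resulting configuration $C_*$. These are the *ordinary* rules.

Add one *special* rule, which moves the token from the new site to the initial control site. Its set $G$ consists of all $k-1$ initial register sites. It is enabled only at $C_*$, and it leads to $C_0$.

Every rule now has a single target $b$. Associate with it the matrix
$$
A=\lambda e_be_a^\top-\lambda^{-1}e_ae_b^\top+2\Big(\Pi_G-\Pi_F-\frac{|G|}kI\Big)-\frac\delta kI ,
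$$
where $\lambda=2$ for the special rule and $\lambda=1$ otherwise. Take $\delta=1/(4(\tau+1))$, with $\tau$ an integer as in Lemma 5. On $e_J\wedge\operatorname{span}(e_a,e_b)$, the compound acts as
$$
\begin{bmatrix}0&-1/\lambda\\ \lambda&0\end{bmatrix}-(2d_J+\delta)I,\qquad d_J=|G\setminus J|+|F\cap J| . \tag{7}
$$
On basis vectors containing both or neither of $a,b$, it acts as a scalar at most $-\delta$.

Suppose the machine accepts. Follow the rules from $C_0$ to $C_*$ and back to $C_0$, applying each matrix for time $\pi/2$. Each step sends $e_C$ to $\pm\lambda e^{-\delta\pi/2}e_{C_b}$. One period multiplies $e_{C_0}$ by a number of modulus at least $2e^{-\pi/8}>1$.

Suppose the machine rejects. As in [23], we forget the direction of the ordinary moves. In the connected component of $C_0$, each configuration has one token per group and hence at most one outgoing ordinary move. This component therefore contains at most one configuration with no such move. It contains the rejecting configuration, so it does not contain $C_*$.

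Set $q_C=1$ on this component and $q_C=4$ elsewhere, and let $Q=\operatorname{diag}(q_C)$. If $d_J=0$, the first matrix in (7) is skew-adjoint for these weights. This includes the special rule, since $q_{C_*}=4q_{C_0}$. If $d_J\ge1$, its weighted symmetric part has norm at most $15/8<2$. Hence $\operatorname{He}(QA^{[k]})\preceq-2\delta Q$ for every rule. ∎

## VIII. Proof of the design result

We reduce from 3-SAT. Let the formula have $\nu$ variables. By adding unused variables, we may assume that $\nu$ exceeds any fixed constant. Put
$$\theta=\nu^{-2},\qquad \varepsilon=\theta^2,\qquad \rho=\theta^4 .$$
All constants implied by $O(\cdot)$ in this section are absolute.

### A. Construction

The state is $(y_*,y,v)$, where $y=(y_0,z)$ and $z=(z^0,z^1,\dots,z^\nu)$. The entries $y_*,y_0,z^0,v$ are scalars, and $z^j\in\mathbb R^4$ for $j\ge1$. Let $e_0$ be the unit vector of $y_0$. Each vertex has the form
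$$
\dot y_*=ay_*,\qquad \dot y=Fy+gv,\qquad \dot v=u .
$$
Write a general feedback as $u=-\kappa_*y_*-\ell y-\kappa v$. Denote the entry of $\ell$ on $z^0$ by $\vartheta$, and its entries on $z^j$ by $\alpha_0^j,\dots,\alpha_3^j$.

Assign the value $\alpha_0^j$ to the $j$-th variable and the value $5\vartheta-\alpha_0^j$ to its negation. Consider the inequalities
$$
\alpha_3^j>\vartheta,\qquad 5\vartheta>\alpha_0^j,\qquad \alpha_0^j+2\vartheta>3\alpha_1^j,\qquad \alpha_0^j+2\vartheta>3\alpha_2^j \tag{8}
$$
for each $j$, and
$$
\text{the sum of the three literal values}>3\vartheta \tag{9}
$$
for each clause. Each inequality reads $\ell c>0$ for an integer vector $c\perp e_0$ with $|c|=O(1)$.

There are two kinds of vertices.

*Variable vertices.* For each $j\ge1$, take $a=-3$ and
$$
\dot y_0=y_0,\qquad \dot z^j=-z^j+\varepsilon(Zz^j+e_4v),\qquad \dot z^i=-3z^i\quad(i\ne j),
$$
where $Z$ is the $4\times4$ upper shift.

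*Constraint vertices.* For each $c$ and each sign, let $w=e_0\pm\theta c$ and take
$$
a=-1-\rho,\qquad F=-3I+(4+\rho)\frac{ww^\top}{|w|^2},\qquad g=\pm\varepsilon w .
$$
These data are rational and computable in polynomial time.

### B. A $2$-contractive gain gives a satisfying assignment

Suppose that every closed-loop vertex is $2$-contractive.

A constraint vertex has the eigenvalue $-1-\rho$, coming from $y_*$. The plane spanned by $w$ and the $v$-axis is invariant, so both eigenvalues on this plane have real part less than $1+\rho$. Therefore
$$
\det\begin{bmatrix}0&\pm\varepsilon\\-\ell w&-\kappa-1-\rho\end{bmatrix}=\pm\varepsilon\,\ell(e_0\pm\theta c)>0 .
$$
Adding these inequalities for the two signs gives $\ell c>0$. Thus (8) and (9) hold.

The $j$-th variable vertex has the eigenvalue $1$, coming from $y_0$. Its eigenvalues on the invariant subspace $(z^j,v)$ therefore have real part less than $-1$. They equal $-1+\varepsilon\sigma$, where $\sigma$ is a root of
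$$
\varepsilon\sigma^5+(\kappa-1)\sigma^4+\alpha_3^j\sigma^3+\alpha_2^j\sigma^2+\alpha_1^j\sigma+\alpha_0^j .
$$
This polynomial is Hurwitz, so its coefficients are positive. The second Hurwitz minor of the reversed polynomial gives $\alpha_1^j\alpha_2^j>\alpha_0^j\alpha_3^j$.

By (8), $\vartheta>0$. The inequalities obtained are homogeneous in $\ell$, so we may normalize $\vartheta=1$. Then $\alpha_0^j<(\alpha_0^j+2)^2/9$, which means $\alpha_0^j<1$ or $\alpha_0^j>4$. Declare variable $j$ true in the second case. Every false literal has value less than $1$, so (9) shows that every clause is satisfied.

### C. A satisfying assignment gives both certificates

*Choice of the gain.* Set $\vartheta=1$. Set $\alpha_0^j=9/2$ for true variables and $\alpha_0^j=1/2$ for false ones. Choose $\alpha_1^j=\alpha_2^j$ slightly below $(\alpha_0^j+2)/3$, and $\alpha_3^j$ slightly above $1$, so that $\alpha_1^j\alpha_2^j>\alpha_0^j\alpha_3^j$. This requires only two fixed vectors $\alpha^j$, and (8) and (9) hold.

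Each cubic $\sum_l\alpha_l^j\sigma^l$ is Hurwitz. Hence $\sigma^4+\lambda\sum_l\alpha_l^j\sigma^l$ is Hurwitz for a sufficiently large absolute constant $\lambda$. Let $\bar\ell$ be $\lambda$ times the row just defined, with $\bar\ell e_0=0$. Increasing $\lambda$ if needed, we have $\bar\ell c\ge1$ for every constraint vector $c$. Also $|\bar\ell|=O(\sqrt\nu)$.

*The reduced system.* We first set $v=-\bar\ell y$ and consider $\bar F=F-g\bar\ell$. Let $\bar\ell^j$ be the part of $\bar\ell$ acting on $z^j$. The companion matrices $G_j=Z-e_4\bar\ell^j$ are Hurwitz. Let $X_j\succ0$ solve $\operatorname{He}(X_jG_j)=-I$, and put $X=\operatorname{diag}(1,X_1,\dots,X_\nu)$. Then $|X|$ and $|X^{-1}|$ are $O(1)$. Set
$$\mu_0=1+\rho/3,\qquad \mu_1=-1-2\rho/3,$$
so that $\mu_0+\mu_1<0$. We claim that at every vertex:

- (a) $\operatorname{He}(\bar F)\preceq2I$;
- (b) $\operatorname{He}(P\bar F)\prec2\mu_1P$ for $P=\operatorname{diag}(-1,X)$;
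- (c) $\operatorname{diag}(1,X)^{(2)}$ solves (1) for $\bar F$.

At a variable vertex, $\bar F=\operatorname{diag}(1,\bar F_z)$. The diagonal blocks of $\bar F_z$ are $-I+\varepsilon G_j$ and $-3I$, and the off-diagonal block is $O(\varepsilon\sqrt\nu)$. This gives (a). Next consider
$$\operatorname{He}(X\bar F_z)+2(1+\rho)X .$$
Its block on $z^j$ is $-\varepsilon I+2\rho X_j$. Its complementary block is bounded above by a negative absolute constant, and the off-diagonal block is $O(\varepsilon\sqrt\nu)$. Since $\rho+\nu\varepsilon^2=o(\varepsilon)$, a Schur complement shows that the matrix is negative definite. Thus $\bar F_z$ contracts in the metric $X$ at a rate greater than $1+\rho$, which gives (b) and (c).

At a constraint vertex, $\bar F=\operatorname{diag}(1,-3I)+O(\theta)$. This gives (b) and (c) for large $\nu$. For (a), consider the quadratic form of $\bar F-I$. Its value at $w/|w|$ is
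$$\rho-\varepsilon\theta\,\bar\ell c\le\theta^4-\theta^3.$$
On $w^\perp$ it equals $-4|\cdot|^2$, and the off-diagonal block is $O(\theta^2\sqrt\nu)$. Since $\nu\theta^4=o(\theta^3)$, the form is negative definite. This proves the claim.

Now let $\bar A=\operatorname{diag}(a,\bar F)$, and recall that $a\le-1-\rho$. By (a) and (b), all these matrices satisfy (2) with
$$P_0=I,\qquad P_1=\operatorname{diag}(1,-1,X).$$
Moreover, $\bar A^{[2]}=(aI+\bar F)\oplus\bar F^{[2]}$. By (a) and (c), they satisfy (1) with $Q=I\oplus\operatorname{diag}(1,X)^{(2)}$.

*The full system.* Apply $u=-\kappa(v+\bar\ell y)$, and use $v+\bar\ell y$ as the last coordinate. This change of coordinates is the same at every vertex. The closed-loop matrix and its second compound become
$$
\begin{bmatrix}\bar A&*\\ *&*-\kappa\end{bmatrix},\qquad
\begin{bmatrix}\bar A^{[2]}&*\\ *&*-\kappa I\end{bmatrix},
$$
where the starred blocks do not depend on $\kappa$. For large $\kappa$, Schur complements show that $P_0\oplus1$ and $P_1\oplus1$ solve (2), and that $Q\oplus I$ solves (1), at all vertices. This proves Theorem 5. ∎

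## IX. Conclusions

The two drawbacks of matrix compounds identified in [1] can be removed for linear time-invariant systems, but in general removing them has a price. A convex pointwise Lyapunov-type test as strong as the compound LMI needs $D-1$ variables. On polytopes, deciding that LMI exactly requires a running time whose exponent grows linearly in $k$. Lossless constant-gain design is NP-hard already for $k=2$ and one input.

These are worst-case results. They leave room for conservative tests and for exact tests on structured classes. Two questions remain open here: whether the time bound persists for a fixed number of vertices, and whether dynamic feedback makes $2$-contractive design easier.
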